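\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\def\b{\mathbb}
\def\phi{\varphi}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\WF}{WF}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Bessel convolutions on real matrix cones:\\ A gap and an isolated index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bessel functions of index $p/2$ on the cone of real positive semidefinite $q\times q$-matrices satisfy a product formula with compactly supported probability measures for all integers $p\ge q$ and, by a theorem of R\"osler, for all real $p\ge 2q-1$. We show that in large rank this interpolation cannot be continued down to $p=q$. Let $p=q+\delta$ with $0<\delta<1$. If $\delta\ne1/2$ and $(\lfloor q/2\rfloor-5)(1-\delta)>6$, there is no such product formula, and hence no Bessel hypergroup. For $\delta=1/2$, the product formula and the hypergroup exist in every rank. In particular, for $q\ge36$ the value $p=q+1/2$ is an isolated point of the range of existence, although it is not one of the group cases.
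\end{abstract}

\section{Introduction}

R\"osler \cite{R} constructed commutative hypergroups $X_{q,\mu}$ on cones of positive semidefinite $q\times q$-matrices whose characters are Bessel functions of matrix argument with index $\mu$. Voit \cite{V} studied their automorphisms, subhypergroups and random walks. Both papers leave open for which small non-geometric indices these hypergroups exist. We study this question for the cone $\Pi_q$ of real matrices.

In rank one the situation is simple. Radial measures on $\b R^p$ induce a convolution on $[0,\infty[$ whose characters are one-variable Bessel functions. Gegenbauer's product formula extends it to all real $p\ge1$, and this gives the Bessel--Kingman hypergroups \cite{K}, \cite{BH}. So the continuous series begins at the first group case.

In rank $q$ put $\mu=p/2$ and $\phi_s(r)=\mathcal J_\mu(\frac14sr^2s)$ for $r,s\in\Pi_q$. We call a real number $p>q-1$ \emph{admissible in rank $q$} if for all $r,t\in\Pi_q$ there is a compactly supported probability measure $\delta_r*\delta_t$ on $\Pi_q$ with
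\begin{equation}\label{product}
\phi_s(r)\phi_s(t)=\int_{\Pi_q}\phi_s\,d(\delta_r*\delta_t)\qquad(s\in\Pi_q).
\end{equation}
This is necessary for the existence of a hypergroup with the characters $\phi_s$. The integers $p\ge q$ are admissible, because they come from the $O(p)$-invariant measures on the real $p\times q$-matrices. All real $p\ge2q-1$ are admissible by \cite{R}. The rank-one case suggests that all $p\ge q$ should be admissible. So does Dunkl theory: the associated multiplicities of type $B_q$ are $(p-q)/2$ and $1/2$, and they are nonnegative exactly for $p\ge q$.

We prove that this expectation is wrong. Let $p=q+\delta$ with $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\delta\ne1/2$ and $(\lfloor q/2\rfloor-5)(1-\delta)>6$, then $p$ is not admissible (Theorem \ref{gap}).
\item[(b)] If $\delta=1/2$, then $p$ is admissible for every $q$, and the convolution defines a hypergroup (Theorem \ref{isolated}).
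\end{enumerate}
Thus, for $0<\delta<1$, \emph{the value $q+\delta$ is admissible in every rank $q$ if and only if $\delta=1/2$}. For $q\ge24$ no point of $]q,q+1/7[$ is admissible. For $q\ge36$ the only admissible point of $]q,q+7/13[$ is $q+1/2$.

The model for such gaps is Gindikin's theorem on Riesz distributions \cite[Ch.~VII]{FK}. The closest result for Bessel functions that we know is due to R\"osler and Voit \cite{RV}, who found gaps governed by the Wallach set in Sonine formulas. Results of this kind do not decide our question. The measure in \eqref{product} is only a marginal of a distribution on the matrix ball (see \cite{R}, and \cite{DD} for the group cases), and a marginal may be positive when the distribution is not. This is what happens in (b). We shall see that $p$ is admissible exactly if the power $-p/2$ of a block Hankel determinant is completely monotone. This connects the problem with the work of Scott and Sokal \cite{SS}, Kozhasov, Micha\l ek and Sturmfels \cite{KMS}, and Wei \cite{W} on negative powers of hyperbolic polynomials. As in \cite{KMS}, the inverse Laplace transform is an integral over a spectrahedron. The isolated points of the Wallach set carry singular measures, whereas the measure for $p=q+1/2$ has a density.

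The paper is arranged as follows. Section 2 contains the reduction to the determinant. In Section 3 we prove (a). A scaling limit shows that admissibility forces a certain Knapp--Stein transform on an isotropic Grassmannian to be positive, and we find a point where this transform is too singular to be a measure. In Section 4 we prove (b). For $\delta=1/2$ the kernel is one component of a spinor-valued solution of Dirac equations, which can be solved explicitly.

\section{Bessel convolutions and a block determinant}

\subsection{Bessel functions and Riesz distributions}

Let $H_q$ be the space of real symmetric $q\times q$-matrices and $\Omega_q$ the interior of $\Pi_q$. For $\mu>(q-1)/2$,
\[
\mathcal J_\mu(x)=\sum_{\lambda}\frac{(-1)^{|\lambda|}}{(\mu)_\lambda|\lambda|!}Z_\lambda(x),\qquad (\mu)_\lambda=\prod_{j=1}^q\Bigl(\mu-\frac{j-1}2\Bigr)_{\lambda_j}>0 .
\]
The zonal polynomials $Z_\lambda$ depend only on the spectrum, so we may apply them to products of symmetric matrices. The Riesz distribution $R_\nu$ is the tempered distribution supported in $\Pi_q$ with Laplace transform $\det^{-\nu}$. It satisfies $R_\nu(a^Txa)=|\det a|^{2\nu-q-1}R_\nu(x)$, and for $\nu>(q-1)/2$ it is a positive multiple of $\det x^{\nu-(q+1)/2}dx$ on $\Omega_q$. By \cite[Ch.~XI, XII]{FK},
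\begin{equation}\label{zonal}
\begin{gathered}
\int Z_\lambda(x\xi)e^{-\tr Ax}R_\mu(dx)=(\mu)_\lambda\det A^{-\mu}Z_\lambda(A^{-1}\xi),\\
\sum_\lambda\frac{(\mu)_\lambda}{|\lambda|!}Z_\lambda(\xi)=\det(I-\xi)^{-\mu}\qquad(0\le\xi<I).
\end{gathered}
\end{equation}
Moreover, the functions $z\mapsto Z_\lambda(\xi z)$ span pairwise inequivalent irreducible $GL(q)$-modules whose sum is the space of all polynomials. Hence the Taylor coefficients in $s$ of $z\mapsto\phi_s(\sqrt z)$ span all polynomials on $H_q$.

We need the following results of \cite{R}. Let $\mu>q-1/2$, and let $v$ be a random matrix in the ball $v^Tv<I$ with density proportional to $\det(I-v^Tv)^{\mu-q-1/2}$. Then $\b E\,e^{2\tr a^Tv}=\mathcal J_\mu(-a^Ta)$ for all real square matrices $a$. The law of $(r^2+t^2+tvr+rv^Tt)^{1/2}$ satisfies \eqref{product} and defines a hermitian hypergroup on $\Pi_q$.

\subsection{A criterion for admissibility}

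For $x=r^2$ and $y=t^2$ in $\Pi_q$ put
\[
S(x,y)=\{\tfrac12(tvr+rv^Tt):\ v^Tv\le I\}.
\]
Define a linear functional $\eta_{x,y}$ on the polynomials in $h\in H_q$ by the identity of power series
\begin{equation}\label{eta}
\eta_{x,y}(e^{2\tr Bh})=\mathcal J_\mu(-xByB)\qquad(B\in H_q).
\end{equation}
Let $\mathcal K_q$ be the cone of positive definite matrices $M=\left(\begin{smallmatrix}A&B\\B&C\end{smallmatrix}\right)$ with $A,B,C\in H_q$. We pair $M$ with $(x,h,y)\in H_q^3$ by $\tr(Ax+2Bh+Cy)$.

\begin{proposition}\label{criterion}
A number $p=2\mu>q-1$ is admissible in rank $q$ if and only if $\det M^{-\mu}$ is, on $\mathcal K_q$, the Laplace transform of a positive measure $m$. In this case $\eta_{x,y}$ is a probability measure on $S(x,y)$ which depends weakly continuously on $(x,y)$,
\[
m=R_\mu(dx)\,R_\mu(dy)\,\eta_{x,y}(dh),
\]
and $\delta_r*\delta_t$ is the image of $\eta_{x,y}$ under $h\mapsto(x+y+2h)^{1/2}$.
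\end{proposition}

\begin{proof}
As power series in $s$, we have $\eta_{x,y}\bigl(\phi_s(\sqrt{x+y+2h})\bigr)=\phi_s(r)\phi_s(t)$. Indeed, this holds for large $\mu$ by \cite{R}, and each coefficient is rational in $\mu$. Since the Taylor coefficients span all polynomials, $p$ is admissible if and only if each $\eta_{x,y}$ is a compactly supported probability measure on $\{h:x+y+2h\ge0\}$. Next, termwise integration of a series with nonnegative terms and \eqref{zonal} give
\begin{equation}\label{laplace}
\iint\mathcal J_\mu(-xByB)\,e^{-\tr(Ax+Cy)}R_\mu(dx)R_\mu(dy)=\det M^{-\mu}\qquad(M\in\mathcal K_q).
\end{equation}

Let $p$ be admissible. The odd moments of $\eta_{x,y}$ vanish, so $\pm2h\le x+y$ on its support. As its moments are polynomials in $(x,y)$, it depends weakly continuously on $(x,y)$. Now \eqref{laplace} provides $m$.

Conversely, let $m$ exist. It is supported in the dual cone of $\mathcal K_q$, which is the projection of $\Pi_{2q}$, that is, the set $\{(x,h,y):x,y\in\Pi_q,\ h\in S(x,y)\}$. Its $(x,y)$-marginal is $R_\mu\otimes R_\mu$. By \eqref{laplace} and the uniqueness of Laplace transforms, the conditional law of $h$ satisfies \eqref{eta} for almost all $(x,y)$. Weak limits give a measure on $S(x,y)$ with \eqref{eta} for all $(x,y)$.
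\end{proof}

Recall that a finite pointwise limit of Laplace transforms of positive measures on an open set is again such a transform. Write $q=l+n$, and choose one of the indices $i$, $q+i$ for each $i$ with $l<i\le q$. Add $t$ to the $n$ chosen diagonal entries of $M$. As $t\to\infty$, the function $t^{n\mu}\det M^{-\mu}$ then tends to $\det\widetilde M^{-\mu}$, where $\widetilde M$ arises by deleting the chosen rows and columns. After reordering, $\widetilde M=\left(\begin{smallmatrix}M'&b\\b^T&\alpha\end{smallmatrix}\right)$ with $M'\in\mathcal K_l$ and no linear constraints on $b\in\b R^{2l\times n}$ and $\alpha\in H_n$. A Gaussian integration gives, with $c>0$,
\begin{equation}\label{schur}
\det\widetilde M^{-\mu}=c\int_{\Omega_n}\int_{\b R^{2l\times n}}e^{-\tr(\alpha\xi+2b^Tu\xi^{1/2})}\,e^{-\tr u^TM'u}\det M'^{\,-(\mu-n/2)}\,du\,R_\mu(d\xi).
\end{equation}

\begin{lemma}\label{descent}
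If $p$ is admissible in rank $q\ge2$, then $p-1$ is admissible in rank $q-1$.
\end{lemma}

\begin{proof}
Take $n=1$. The left side of \eqref{schur} is the Laplace transform of a positive measure. Disintegrate it over the variables dual to $(\alpha,b)$. By \eqref{schur}, for almost every $u$ the function $e^{-u^TM'u}\det M'^{\,-(\mu-1/2)}$ is the Laplace transform of a positive measure. A translation removes the first factor.
\end{proof}

\section{Non-existence between the first two group cases}

\begin{theorem}\label{gap}
Let $0<\delta<1$, $\delta\ne1/2$ and $(\lfloor q/2\rfloor-5)(1-\delta)>6$. Then $p=q+\delta$ is not admissible in rank $q$.
\end{theorem}

By Lemma \ref{descent} we may assume that $q=2k$, so that $\mu=k+\delta/2$. The proof is divided into four lemmas. For wave front sets and stationary phase we use \cite[Sections 7.7, 8.1--8.3]{H}.

Let $S_n$ be the space of complex symmetric $n\times n$-matrices with the pairing $\re\tr bz$. On $S_k$ consider the tempered distribution
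\[
D(z)=\int_{S_k}e^{-i\re\tr bz}|\det b|^{-\delta}db .
\]
The weight is locally integrable, and
\begin{equation}\label{homog}
D(g^Tzg)=|\det g|^{2\delta-2k-2}D(z)\qquad(g\in GL(k,\b C)).
\end{equation}
For a $k$-dimensional subspace $X\subset\b C^{2k}$ let $U_X$ be a matrix whose columns form a unitary basis of $X$. Let $\mathcal X$ be the compact manifold of all $X$ with $U_X^TU_X=0$, and $dX$ its $O(2k)$-invariant probability measure.

\begin{lemma}\label{blowup}
If $2k+\delta$ is admissible in rank $2k$, then $W(w)=\int_{\mathcal X}D(U_X^TwU_X)\,dX$ is a positive distribution on $S_{2k}$.
\end{lemma}

\begin{proof}
We use the coordinates $u=x+y$ and $w=x-y+2ih\in S_{2k}$. The linear form $\tr u+\re\tr Bw$ corresponds to a matrix $M$ with eigenvalues $1\pm s_j$, where the $s_j$ are the singular values of $B\in S_{2k}$. Therefore, for $A\in\Omega_q$ and $B_A=A^{-1/2}BA^{-1/2}$,
\[
\int e^{-\tr Au-i\re\tr Bw}dm=\det A^{-2\mu}\det(I+B_AB_A^*)^{-\mu}.
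\]
Let $\chi(w)=\int\hat\chi(B)e^{-i\re\tr Bw}dB$ be a nonnegative Schwartz function. Then
\[
\int\chi(w/\eps)e^{-\tr Au}dm=\det A^{1-\delta}\int_{S_{2k}}\hat\chi(A^{1/2}BA^{1/2})\det(I+\eps^{-2}BB^*)^{-\mu}dB .
\]
Write $B=U\,\mathrm{diag}(\sqrt{t_j})\,U^T$ with $U$ unitary and $t_1>\dots>t_{2k}>0$. Then $dB$ is proportional to $V(t)\,dt\,dU$, where $V(t)=\prod_{i<j}(t_i-t_j)$. Substitute $t_{k+j}=\eps^2t_j'$ for $j\le k$. Apart from a power of $\eps$, the weight becomes
\[
V(t_1,\dots,t_k)\,V(t')\prod_{i\le k}(\eps^2+t_i)^{-\mu}(1+t_i')^{-\mu}\prod_{i,j\le k}(t_i-\eps^2t_j').
\]
It is dominated by, and converges to, $V(t_1,\dots,t_k)V(t')\prod t_i^{-\delta/2}(1+t_i')^{-\mu}$. Since $0<\delta<2$, this is integrable in $t'$ and locally integrable in $t$. By dominated convergence, the function
\[
\Lambda(A)=\det A^{1-\delta}\int f(A^{1/2}U)\,dU,\qquad f(\Xi):=\int_{S_k}\hat\chi(\Xi b\Xi^T)|\det b|^{-\delta}db,
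\]
is the Laplace transform of a positive measure on $H_q$. Here $U$ now runs over the isometries $\b C^k\to\b C^{2k}$.

We compute this measure. For $Z\in\b C^{k\times2k}$ of rank $k$ let $\tilde f(Z)=\det(ZZ^*)^{\delta-k-1}f(U)$ with $U=U_{\ker Z}$. We have $f(\Xi g)=|\det g|^{2\delta-2k-2}f(\Xi)$ and $\det(ZA^{-1}Z^*)=\det(ZZ^*)\det(U^*AU)/\det A$. Hence
\[
\tilde f(ZA^{-1/2})=\det A^{k+1-\delta}\det(ZZ^*)^{\delta-k-1}f(A^{1/2}U).
\]
It follows that $\Lambda(A)$ is a positive multiple of $\int e^{-\tr ZAZ^*}\tilde f(Z)\,dZ$. This integral converges absolutely because $\delta>0$. Write $Z=(I,iI)\,o\,u^{1/2}$ with $o\in O(2k)$ and $u\in\Omega_q$. Then $\tr ZAZ^*=\tr Au$. So, up to a positive factor, our measure has the continuous density $\det u^{-1/2}\int\tilde f\bigl((I,iI)ou^{1/2}\bigr)do$ on $\Omega_q$. Its value at $u=I$ is a positive multiple of $\int_{\mathcal X}f(U_X)dX$, and hence of $\langle W,\chi\rangle$.
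\end{proof}

The group $O(2k,\b C)$ acts transitively on $\mathcal X$. We identify a covector at $X$ with the complex skew matrix $B$, $\ran B\subset X$, such that its value on the vector field of $a\in\mathfrak{so}(2k,\b C)$ is $\re\tr aB$.

\begin{lemma}\label{pullback}
Let $w\in S_{2k}$ have simple spectrum. Then $D_w(X)=D(U_X^TwU_X)$ is a well-defined distribution on $\mathcal X$, and
\[
\WF(D_w)\subset\{(X,[N,w]):\ 0\ne N\in S_{2k},\ \ran N+w\ran N\subset X\}.
\]
Near $w$, the distribution $W$ is the smooth function $\langle D_w,1\rangle$.
\end{lemma}

\begin{proof}
The differential equations expressing \eqref{homog} show that $\WF(D)\subset\{(z,b):zb=0\}$. Let $z=U_X^TwU_X$ and $N=U_XbU_X^T$. Then $zb=0$ means $w\ran N\subset X$, and in this case the derivative of $\tr bz$ along $a$ is $\tr a[N,w]$. If $[N,w]=0$, then $N$ is diagonalizable, and $N^2=0$ forces $N=0$. The claims follow from \cite[Theorems 8.2.4 and 8.2.12]{H}.
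\end{proof}

Put $\beta=4-2\delta$ and $\kappa(X,Y)=|\det U_X^TU_Y|$. Let $\mathcal T$ be the integral operator on $\mathcal X$ with kernel $\kappa^\beta$. It commutes with $O(2k)$, so it acts on smooth functions and on distributions.

\begin{lemma}\label{boundary}
If $W\ge0$ and $w$ has simple spectrum, then $\mathcal TD_w$ is a positive measure.
\end{lemma}

\begin{proof}
For $g\in O(2k,\b C)$ put $j(g,X)=\det(U_X^*g^*gU_X)^{1/2}$. The tangent space of $\mathcal X$ at $X$ is $\Lambda^2X^*$, so $d(gX)=j(g,X)^{2-2k}dX$. Together with \eqref{homog} this gives
\[
0\le W(gwg^{-1})=\langle D_w,\,j(g,\cdot)^\beta\rangle .
\]
Fix $Y\in\mathcal X$, and let $g_t$ act by $t^{-1}$ on $Y$ and by $t$ on $\overline Y$. Then $t^{-k}j(g_t,X)\to\kappa(X,Y)$ uniformly as $t\to\infty$. Replace $g_t$ by $g_to^{-1}$ and integrate over $o\in O(2k)$ against $\chi(oY)$, where $0\le\chi\in C^\infty(\mathcal X)$. The resulting functions converge to $\mathcal T\chi$ in $C^\infty(\mathcal X)$. Thus $\langle D_w,\mathcal T\chi\rangle\ge0$.
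\end{proof}

\begin{lemma}\label{growth}
Let $k\ge2$, $0<\delta<1$, $\delta\ne1/2$ and $w=\mathrm{diag}(1,2,\dots,2k)$. There are smooth real functions $\chi,\psi$ on $\mathcal X$ and a constant $C\ne0$ such that
\[
\langle\mathcal TD_w,\chi e^{i\tau\psi}\rangle\sim C\,\tau^{(k-5)(1-\delta)-6}\qquad(\tau\to\infty).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A point where $w$ has rank one.} Choose $v\in\b C^{2k}$ with $v_i^{-2}=\prod_{j\ne i}(i-j)$. By Lagrange interpolation, $v^Tw^nv=0$ for $n\le2k-2$, and $v^Tw^{2k-1}v=1$. So
\[
X_0=\mathrm{span}(v,wv,\dots,w^{k-1}v)\in\mathcal X.
\]
Extend this basis to a holomorphic frame $\Xi(X)$ near $X_0$, and write $\Xi^Tw\Xi=\left(\begin{smallmatrix}z_1&c\\c^T&\alpha\end{smallmatrix}\right)$ with $z_1\in S_{k-1}$. At $X_0$ we have $z_1=0$, $c=0$ and $\alpha=1$. Put $z=z_1-cc^T/\alpha$. By the proof of Lemma \ref{pullback}, the differential of $\tr bz$ at $X_0$ is nonzero for each $0\ne b\in S_{k-1}$. Since $\dim\mathcal X=\dim S_{k-1}$, the matrix $z$ is a coordinate on $\mathcal X$ near $X_0$.

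In the integral defining $D$, write the variable as $\left(\begin{smallmatrix}b&e\\e^T&b_0\end{smallmatrix}\right)$. Its determinant is $(b_0-e^Tb^{-1}e)\det b$. For $\alpha\ne0$, the Fourier transform in $b_0$ gives a positive multiple of $|\det b|^{-\delta}|\alpha|^{\delta-2}e^{-i\re\alpha e^Tb^{-1}e}$. The Fresnel integral in $e$ then contributes $\pi^{k-1}|\alpha|^{1-k}|\det b|\,e^{i\re c^Tbc/\alpha}$. Hence, near $X_0$, the distribution $D_w$ is a positive smooth function times
\[
D'(z)=\int_{S_{k-1}}e^{-i\re\tr bz}|\det b|^{1-\delta}db .
\]

\emph{Step 2: Localization.} Let $b_*\in S_{k-1}$ be the antidiagonal matrix of ones. It corresponds to
\[
N=\sum_{m+n=k-2}(w^mv)(w^nv)^T,\qquad B_0:=[N,w]=f_1f_2^T-f_2f_1^T,
\]
where $f_1=v$ and $f_2=w^{k-1}v$. We claim that $X_0$ is the only point over which a complex multiple of $B_0$ can lie in $\WF(D_w)$. Suppose that $\ran N'+w\ran N'\subset X$ and $[N',w]=\lambda B_0$, $\lambda\ne0$. Then $N'=\lambda N+\mathrm{diag}(d_i)$. From $N^2=N'^2=0$ we get $N_{ij}(d_i+d_j)=0$ for $i\ne j$. All $N_{ij}$ are nonzero, so all $d_i$ vanish. Thus $X\supset\ran N+w\ran N=X_0$, as claimed.

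We have $\kappa(gX,gY)=\kappa(X,Y)/(j(g,X)j(g,Y))$. So every point of $\WF(\kappa^\beta)$ has the form $(X,B;Y,-B)$. By \cite[Theorem 8.2.13]{H}, $(Y,B)\in\WF(\mathcal Tu)$ implies $(X,B)\in\WF(u)$ for some $X$. Let $\zeta$ be a cutoff function with small support which equals $1$ near $X_0$. Then no multiple of $B_0$ occurs in $\WF\bigl(\mathcal T((1-\zeta)D_w)\bigr)$.

\emph{Step 3: The kernel.} Complete $f_1,f_2$ to a basis $(f_i)$ of $X_0$, and let $(f_i')$ be the dual basis of an isotropic complement. Put $Y_0=\mathrm{span}(f_1,f_2,f_3',\dots,f_k')$. A point $X$ near $X_0$ is spanned by the vectors $f_i+\sum_jK_{ij}f_j'$ with $K$ skew, and $\kappa(X,Y_0)$ is a positive smooth multiple of $|K_{12}|^2$. Moving $Y_0$ by a local holomorphic section of the group action, we see that near $(X_0,Y_0)$ the kernel $\kappa^\beta$ is a positive smooth multiple of $|\sigma|^{2\beta}$ with $\sigma$ holomorphic. At $(X_0,Y_0)$ both partial differentials of $\sigma$ are nonzero multiples of $B_0$.

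Take holomorphic coordinates $Y=(s,Y')$ with $s=\sigma(X_0,Y)$. Up to a nonvanishing factor, $\sigma=s-\lambda(z,Y')$, where $\lambda(0,Y')=0$. At the base point, $d_z\lambda$ is a nonzero multiple of $b_*$. So $d_z\lambda$ is an invertible matrix on the small neighborhoods considered. Let $\chi\ge0$ have small support, with $\chi(Y_0)>0$, and let $\psi=\re s$ on this support. By Step 2, the contribution of $(1-\zeta)D_w$ decreases rapidly in $\tau$.

\emph{Step 4: Asymptotics.} Away from the origin, the Fourier transform of $|s|^{2\beta}$ on $\b C$ is $c_\beta\tau^{-2\beta-2}$, where $c_\beta=4^{\beta+1}\pi\,\Gamma(\beta+1)/\Gamma(-\beta)$. Since $\delta\ne1/2$, the number $\beta$ is not an integer, and $c_\beta\ne0$. After the integration over $s$, the contribution of $\zeta D_w$ is
\[
c_\beta\tau^{-2\beta-2}\int\bigl\langle D',\,a_\tau(\cdot,Y')e^{i\tau\re\lambda(\cdot,Y')}\bigr\rangle\,dY' .
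\]
Here $a_\tau=a+O(1/\tau)$ in $C_c^\infty$, where $a\ge0$ and $a$ is positive at the base point. Insert the definition of $D'$ and replace $b$ by $\tau b$. The bracket becomes
\[
\tau^{(k-1)(1-\delta)+k(k-1)}\iint|\det b|^{1-\delta}a_\tau(z,Y')\,e^{i\tau\re(\lambda(z,Y')-\tr bz)}dz\,db .
\]
Integration by parts in $z$ disposes of all $b$ outside a compact set of invertible matrices. The phase has $2k(k-1)$ real variables and the single critical point $z=0$, $b=d_z\lambda(0,Y')$. Its Hessian has signature zero and a constant nonzero determinant. By stationary phase, the bracket equals
\[
\tau^{(k-1)(1-\delta)}\bigl(c\,|\det d_z\lambda(0,Y')|^{1-\delta}a(0,Y')+O(1/\tau)\bigr)
\]
with $c>0$, uniformly in $Y'$. Finally, $(k-1)(1-\delta)-2\beta-2=(k-5)(1-\delta)-6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
If $2k+\delta$ were admissible in rank $2k$, then $\mathcal TD_w$ would be a finite measure by Lemmas \ref{blowup} and \ref{boundary}. The integrals in Lemma \ref{growth} would then be bounded, which is impossible for $(k-5)(1-\delta)>6$.
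\end{proof}

\section{The exceptional index}

\begin{theorem}\label{isolated}
For every $q\ge1$, the number $p=q+1/2$ is admissible in rank $q$. The convolution \eqref{product} makes $\Pi_q$ a hermitian hypergroup, and the $\phi_s$ are characters of it.
\end{theorem}

Equip $E=\b R^q\times\b R^q$ with the form $\langle(\xi,\eta),(\xi',\eta')\rangle=\xi^T\eta'+\eta^T\xi'$, and let $Y=0\times\b R^q$. The maximal isotropic subspaces transversal to $Y$ are the graphs $X_K=\{(\xi,K\xi)\}$ of the real skew matrices $K$. Let $\mathcal U$ be the open set of self-adjoint operators $L$ on $E$ for which $\langle Le,e\rangle$ is negative definite on $Y$. They are parametrized by $x\in\Omega_q$, $h\in\b R^{q\times q}$ and $y\in H_q$ through
\[
\langle L(\xi,\eta),(\xi,\eta)\rangle=\xi^Ty\xi-(h\xi+\eta)^Tx^{-1}(h\xi+\eta).
\]
On $X_K$ this form has the matrix $L[K]=y-(h+K)^Tx^{-1}(h+K)$. The set $\{K:L[K]\ge0\}$ is compact and convex. The characteristic polynomial of $L$ is proportional to $\det P_L$, where
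\begin{equation}\label{PL}
P_L(\lambda)=\lambda^2x+\lambda(h+h^T)+y=L[K]+(h+K+\lambda x)^Tx^{-1}(h+K+\lambda x).
\end{equation}
Our main task is to prove that the real distribution
\[
G(L)=\int R_{1/4}(L[K])\,dK
\]
on $\mathcal U$ does not change sign. Notice that $R_{1/4}$ is not positive for $q\ge2$.

Let $\Sigma$ be the irreducible module of the complex Clifford algebra of $E\otimes\b R^3$. For $f=1,2,3$ let $\gamma^f(e)$ be the action of the $f$-th copy of $e\in E$, so that $\gamma^f(e)^2=\langle e,e\rangle$. We use some standard facts on pure spinors \cite{C}. Up to a factor there is a unique linear form $\ell\ne0$ on $\Sigma$ with $\ell\circ\gamma^f(e)=0$ for all $f$ and $e\in Y$. There is a unique $\Psi_K\in\Sigma$ with $\ell(\Psi_K)=1$ and $\gamma^f(e)\Psi_K=0$ for all $f$ and $e\in X_K$. It is a polynomial in $K$. We put
\[
F(L)=\int R_{1/4}(L[K])\,\Psi_K\,dK,\qquad\text{so that}\quad G=\ell(F).
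\]
For an orthonormal basis $(e_i)$ of $E_{\b C}$ let $\gamma_i^f=\gamma^f(e_i)$. We write the derivative in a self-adjoint direction $N$ as $\partial_N=\sum N_{ij}\mathcal D_{ij}$ with $\mathcal D_{ij}=\mathcal D_{ji}$.

\begin{lemma}\label{dirac}
\begin{enumerate}
\item[\rm(1)] $\sum_j\mathcal D_{ij}\mathcal D_{jl}F=0$ and $\sum_j\gamma_j^f\mathcal D_{ij}F=0$ for all $i,l,f$.
\item[\rm(2)] $\sum_i\gamma_i^f\gamma_i^gF=0$ for $f\ne g$.
\item[\rm(3)] $\partial_{[A,L]}F=\tilde AF$ for $A\in\mathfrak{so}(E_{\b C})$, where $\tilde A=\frac14\sum_{i,j,f}A_{ij}\gamma_i^f\gamma_j^f$.
\item[\rm(4)] Fix $f$, and let $N=c(L)$ for a polynomial $c$ whose coefficients depend smoothly on $L$. Then $\partial_NF=M_NF$ with a smooth matrix function $M_N$. If $L$ has simple eigenvalues $a_i$ with orthonormal eigenvectors $e_i$, then
\[
M_N=\sum_{i<j}\frac{c(a_i)-c(a_j)}{a_i-a_j}\,\omega^f_{ij},\qquad\omega^f_{ij}=\frac14\gamma_i^f\gamma_j^f\sum_g\gamma_i^g\gamma_j^g .
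\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For fixed $K$, the gradient of a distribution which depends only on $L[K]$ takes its values in $X_K\otimes X_K$. The space $X_K$ is isotropic and annihilates $\Psi_K$.

(2) These operators span a copy of $\mathfrak{so}(3)$ which preserves the line $\b C\Psi_K$. Hence they annihilate it.

(3) Let $o\in O(E)$, and let $\tilde o$ satisfy $\tilde o\gamma^f(e)\tilde o^{-1}=\gamma^f(oe)$. If $oX_K=X_{K'}$, write $o(\xi,K\xi)=(\alpha\xi,K'\alpha\xi)$. Then
\[
R_{1/4}\bigl((oLo^{-1})[K']\bigr)=|\det\alpha|^{q+1/2}R_{1/4}(L[K]),\qquad dK'=|\det\alpha|^{1-q}dK .
\]
The square of a pure spinor transforms like a Pl\"ucker vector. Therefore $\tilde o\Psi_K=c_o|\det\alpha|^{3/2}\Psi_{K'}$, where $c_o$ is locally constant in $K$. The powers of $|\det\alpha|$ cancel; this is where the index $1/4$ is used. So, as long as $L$ and $oLo^{-1}$ lie in $\mathcal U$,
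\begin{equation}\label{equiv}
\tilde oF(L)=c_o\,F(oLo^{-1}),
\end{equation}
with the value of $c_o$ on the convex set $\{L[K]\ge0\}$. For $o=e^{tA}$, $\tilde o=e^{t\tilde A}$ and small $t$ we have $c_o=1$. This proves (3).

(4) Multiply the second equation in (1) by $\sum_lN_{li}\gamma_l^f$ and sum over $i$. With the elementary skew matrices $A^{ij}=E_{ij}-E_{ji}$, we obtain
\[
\partial_NF=\frac12\sum_{i<j}\gamma_i^f\gamma_j^f\,\partial_{[A^{ij},N]}F .
\]
This expression does not depend on the orthonormal basis. Since $[A,L^m]=[\sum_{u+v=m-1}L^uAL^v,L]$, part (3) turns its right side into $M_NF$ with smooth $M_N$. In an eigenbasis, $[A^{ij},N]=\frac{c(a_i)-c(a_j)}{a_i-a_j}[A^{ij},L]$, which gives the formula.
\end{proof}

We next show that multiple eigenvalues carry no mass. This is in the spirit of Harish-Chandra's regularity theorem. Two operators have the same \emph{type} if their Jordan forms differ only in the values of their distinct eigenvalues. By \cite{A}, the complex matrices of a given type form a manifold. Its tangent space at $L$ is spanned by the commutators with $L$ and the spectral projections of $L$, and all other types which occur arbitrarily near $L$ have larger dimension. Taking fixed points of conjugation and adjunction, we see that the $L\in\mathcal U$ of a given type form a submanifold $\mathcal S$.

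Let $a$ be a multiple eigenvalue of $L\in\mathcal S$. We define a self-adjoint operator $B_a\ne0$ on its generalized eigenspace and extend it by zero. If there is only one Jordan block, $B_a$ is the nilpotent part of $L$. Otherwise the space splits into two orthogonal invariant subspaces, which are real if $a$ is real \cite{GLR}, and $B_a$ is a traceless real combination of the two projections. In both cases $B_a$ is traceless and commutes with $L$. So $B_a$ is conormal to $\mathcal S$ if $a$ is real. If $a$ is not real, then $\lambda B_a+\overline{\lambda B_a}$ is conormal for all $\lambda\in\b C$; in particular, $\mathcal S$ then has codimension at least two.

\begin{lemma}\label{nomass}
Let $L_0\in\mathcal S$ have a multiple eigenvalue. Near $L_0$ there is a submersion $z$ to $\b R^n$, $n\in\{1,2\}$, which vanishes on $\mathcal S$ and satisfies $\chi(z/\eps)F\to0$ as $\eps\to0$ for all $\chi\in C_c^\infty(\b R^n)$.
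\end{lemma}

\begin{proof}
Suppose first that $B_a^2\ne0$. Choose a real function $z$ vanishing on $\mathcal S$ whose differential $B$ at $L_0$ satisfies $B^2\ne0$. By Lemma \ref{dirac}(1), $\pm dz\notin\WF(F)$ near $L_0$. So for each test function $\vartheta$ supported there, the image of $\vartheta F$ under $z$ is smooth. The claim follows.

Otherwise $a$ is a double eigenvalue with one Jordan block. For $L$ near $L_0$ consider the invariant plane which belongs to the two eigenvalues $a_1,a_2$ near $a$. Let $N$ be the traceless part of $L$ on this plane, and let $J$ act by $\pm1$ on its two isotropic lines. Extend both by zero. Then $N=N_++N_-$ with $[J,N_\pm]=\pm2N_\pm$. We choose the sign of $J$ such that $N_-=0\ne N_+$ at $L_0$, and put $z=\frac12\tr N^2$. The vector field $N_-=\frac12N-\frac14[J,L]$ scales $z$ and keeps $L-N_-$ fixed. By Lemma \ref{dirac},
\[
\partial_{N_-}F=(\tfrac12M_N-\tfrac14\tilde J)F .
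\]
If $a$ is real, then $J$ and $z$ are real, and $n=1$. If $a$ is not real, we add the conjugate vector field, and $n=2$. In both cases we obtain coordinates $(z,z')$ in which the Euler field $\mathcal E$ of $z\in\b R^n$ satisfies $\mathcal EF=MF$ with a smooth matrix $M$.

At a nearby point with simple spectrum, take a Hilbert norm on $\Sigma$ in which the operators $\gamma_i^f$ of the eigenbasis are unitary. Then $\|\tilde J\|\le3/2$. Moreover $\|M_N\|\le3/4+o(1)$ as $L\to L_0$, because the divided difference for $a_1,a_2$ equals $1$ and all others tend to $0$. By continuity, $M(L_0)$ has spectral radius at most $3n/4$. Integrating the equation, we get $F(\eps z,z')=U_\eps(z,z')F(z,z')$ on a small neighborhood, where $U_\eps$ and each of its derivatives are $O(\eps^{-4n/5})$. Hence
\[
\langle F,\chi(z/\eps)\vartheta\rangle=\eps^n\langle U_\eps F,\chi(z)\vartheta(\eps z,z')\rangle\to0 .\qedhere
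\]
\end{proof}

Let $\mathcal U_0$ be the set of $L\in\mathcal U$ with $2q$ distinct non-real eigenvalues. The set of $L$ without real eigenvalues is given by $P_L>0$ on $\b R$, so it is convex in $(x,h,y)$. By the codimension estimate above, $\mathcal U_0$ is connected. On $\mathcal U_0$ the directions $[A,L]$ and $c(L)$ span the tangent space, and Lemma \ref{dirac} expresses all first derivatives of $F$ linearly in $F$. Thus $F$ is smooth on $\mathcal U_0$ and vanishes there either everywhere or nowhere. The following lemma is the main step.

\begin{lemma}\label{nonzero}
If $L\in\mathcal U_0$ and $F(L)\ne0$, then $G(L)\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: A model of $\Sigma$.} Number the eigenvalues and orthonormal eigenvectors such that $\mathrm{Im}\,a_j>0$, $a_{q+j}=\bar a_j$ and $e_{q+j}=\bar e_j$ for $j\le q$. We keep the eigenvectors fixed and let the $a_j$ vary slightly. Let $\mathcal A$ be the Clifford $C^*$-algebra with self-adjoint anticommuting generators $c_j^f$ of square $1$, where $j\le q$ and $f\le3$. Let $\tau$ be its canonical trace and $u\mapsto\hat u$ its parity automorphism. We realize $\Sigma$ as $\mathcal A$ by
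\[
\gamma_j^fu=c_j^fu,\qquad\gamma_{q+j}^fu=i\,\hat u\,c_j^f .
\]

Let $o\in O(E)$ change the signs of $e_j$ and $\bar e_j$ for one $j$. It commutes with $L$. For $\tilde o$ we may take the automorphism of $\mathcal A$ which changes the signs of $c_j^1,c_j^2,c_j^3$. The isotropic space spanned by the vectors $e_l+i\bar e_l$, $l\le q$, is real and is fixed by $o$. The form $\langle Le,e\rangle$ is positive on its real points, and its pure spinor is $1=\tilde o(1)$. So $c_o=1$ in \eqref{equiv}, and $F$ is even in each triple $c_j^1,c_j^2,c_j^3$.

For $m\le2q$ put $\sigma_m^3=-i\gamma_m^1\gamma_m^2$, and define $\sigma_m^1,\sigma_m^2$ cyclically. These are mutually commuting triples of Pauli matrices. The elements of $\mathcal A$ which are even in each triple form the $*$-subalgebra $\mathrm{End}((\b C^2)^{\otimes q})$. On it, $\sigma_j^f$ is left multiplication by the $f$-th Pauli matrix of the $j$-th factor, and $\sigma_{q+j}^f$ is right multiplication by its negative. By Lemma \ref{dirac}(2), the matrix $F$ commutes with the diagonal action of $SU(2)$. We label its entry in position $(\epsilon,\epsilon')\in\{\pm1\}^q\times\{\pm1\}^q$ by $s=(\epsilon,-\epsilon')$. Then $\sigma_m^3$ multiplies $F_s$ by $s_m$, and $F_s=0$ unless $\sum s_m=0$.

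\emph{Step 2: Computation of $F$.} We have $4\omega^f_{mn}=-1+\sum_{g\ne f}\sigma_m^g\sigma_n^g$. Apply Lemma \ref{dirac}(4) to the projection onto $e_m$, add the equations for $f=1,2$, and subtract the equation for $f=3$. This gives
\[
\frac{\partial F_s}{\partial a_m}=\sum_{n\ne m}\frac{2s_ms_n-1}{4(a_m-a_n)}F_s,\qquad\text{so}\quad F_s=\mathrm{const}_s\prod_{m<n}(a_m-a_n)^{s_ms_n/2-1/4}.
\]
To find the constants, consider the positive definite Cauchy matrix $C_{jl}=i/(a_j-\bar a_l)$, and let $T\in\mathrm{End}((\b C^2)^{\otimes q})$ have the entries
\[
T_{\epsilon,\epsilon'}=\det\bigl(C_{jl}\,\delta_{\epsilon_j,\epsilon_l'}\bigr)_{j,l\le q}.
\]
This is the compression of $\Lambda^q(C\otimes I_2)$ to the subspace $(\b C^2)^{\otimes q}$ of $\Lambda^q(\b C^q\otimes\b C^2)$. Hence $T$ is positive definite and commutes with $SU(2)$. If $\sum s_m=0$, then $T_s$ is, up to sign, a product of two Cauchy determinants. It is therefore a nonzero constant multiple of
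\[
\prod_{m<n}(a_m-a_n)^{(1+s_ms_n)/2}\prod_{j,l\le q}(a_j-\bar a_l)^{-1}.
\]
So $F_s=k_s\,\Delta\,T_s$ with constants $k_s$ and a nonvanishing function $\Delta$ which does not depend on $s$.

Let $I\subset\{1,\dots,2q\}$ have $q+1$ elements. For $m\in I$ let $s(m)$ equal $+1$ exactly on $I\setminus\{m\}$. Commutation with the raising operator of $SU(2)$ gives a relation $\sum_{m\in I}\pm F_{s(m)}=0$, and the same relation holds for $T$. Hence $\sum_{m\in I}\pm(k_{s(m)}-k_{s(m_0)})T_{s(m)}=0$ for each $m_0\in I$. Up to a common factor and nonzero constants,
\[
T_{s(m)}=\prod_{n\notin I}(a_m-a_n)\Big/\prod_{n\in I\setminus\{m\}}(a_m-a_n).
\]
The relation extends to independent complex variables $a_1,\dots,a_{2q}$, and its pole along $a_m=a_{m_0}$ shows that $k_{s(m)}=k_{s(m_0)}$. Such moves connect all $s$ with $\sum s_m=0$. Thus $F$ is a scalar multiple of $T$.

\emph{Step 3: Computation of $\ell$.} The hermitian form $\langle Le,\bar e\rangle$ is negative definite on $Y_{\b C}$ and vanishes on the span of $\bar e_1,\dots,\bar e_q$. So there is a matrix $g$ with
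\[
Y_{\b C}=\Bigl\{\sum_jv_je_j-i\sum_j(gv)_j\bar e_j:\ v\in\b C^q\Bigr\}.
\]
As $Y$ is isotropic and real, $g^Tg=I=g\bar g$, so $g$ is hermitian. With $a=\mathrm{diag}(a_1,\dots,a_q)$, the negativity on $Y_{\b C}$ reads $g(ia)+(ia)^*g<0$. The spectrum of $ia$ lies in the open left half-plane, so $g>0$ by Lyapunov's theorem. Hence $g=e^{iA}$ with $A$ real and skew.

The element $\rho=\exp(\frac i4\sum A_{jl}c_j^fc_l^f)$ of $\mathcal A$ is even and positive definite. It satisfies $\rho\,c^f(v)=c^f(gv)\rho$, where $c^f(v)=\sum v_jc_j^f$. The form $u\mapsto\tau(u\rho)$ vanishes on odd elements. For odd $u$, a vector of $Y_{\b C}$ acts by $u\mapsto c^f(v)u-u\,c^f(gv)$, and the form vanishes on these elements as well. So it is a nonzero multiple of $\ell$. Since $\tau(T\rho)>0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{isolated}]
\emph{Positivity.} By Lemma \ref{nonzero} and connectedness, one of the functions $\pm G$ is nonnegative on $\mathcal U_0$. Call the corresponding distribution $G'$. If $L$ has a simple real eigenvalue, then $\det P_L$ changes sign on $\b R$, and $G=0$ near $L$ by \eqref{PL}. So $G'\ge0$ near each point with simple spectrum.

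Suppose that there are points near which $G'$ is not a positive distribution. Among them choose one whose type has maximal dimension. Near this point, $G'\ge0$ outside $\mathcal S$. Take $0\le\chi\le1$ with $\chi=1$ near $0$. By Lemma \ref{nomass}, $G'=\lim(1-\chi(z/\eps))G'\ge0$ there, a contradiction. Hence $G'\ge0$ on $\mathcal U$. The same lemma shows that this measure gives no mass to the operators with a multiple eigenvalue.

\emph{Admissibility.} $G$ is a continuous function of $(x,h)$ with values in the distributions in $y$. So we may restrict it to $x=I$ and $h\in H_q$. Substituting $v=h+K$, we obtain for $\mu=q/2+1/4$ and some $c,c'>0$
\[
\iint e^{-\tr(2Bh+Cy)}G(I,h,y)\,dy\,dh=c\det C^{-1/4}\int e^{-\tr(2Bv+Cv^Tv)}dv=c'\det C^{-\mu}e^{\tr BC^{-1}B}.
\]
This is positive. Hence $G\ge0$, and $G>0$ on $\mathcal U_0$. Now take the image of the measure $\det x^{2\mu-(q+1)/2}G(I,h,y)\,dx\,dh\,dy$, $x\in\Omega_q$, under
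\[
(x,h,y)\mapsto(x,\,x^{1/2}hx^{1/2},\,x^{1/2}yx^{1/2}).
\]
Its Laplace transform is a positive multiple of $\det C^{-\mu}\det(A-BC^{-1}B)^{-\mu}=\det M^{-\mu}$. By Proposition \ref{criterion}, $p$ is admissible. We also see that $m$ has a density. This density is continuous and positive at all \emph{regular} triples, that is, where $x>0$ and $\det(\lambda^2x+2\lambda h+y)$ has only simple non-real roots.

\emph{The hypergroup axioms.} The convolution is weakly continuous by Proposition \ref{criterion}. It is commutative and associative with identity $\delta_0$, because the $\phi_s$ separate compactly supported measures. By \eqref{eta}, $\phi_s(r)=\int e^{i\tr sh}d\eta_{r^2,I}(h)$, so the $\phi_s$ are bounded. The remaining axioms concern only supports. They are inherited from the hypergroups of \cite{R} once we know that $\mathrm{supp}\,\eta_{x,y}=S(x,y)$, as is the case for large $\mu$.

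By \eqref{eta}, $\eta_{axa^T,aya^T}$ is the image of $\eta_{x,y}$ under $h\mapsto aha^T$ for every square matrix $a$. (This is the covariance under the maps $T_a$ of \cite{V}.) Applied to large $\mu$, it also gives $S(axa^T,aya^T)=aS(x,y)a^T$. So we may assume that $x$ and $y$ are diagonal without common kernel, and that both diagonal entries are positive exactly in the first $l$ positions.

In the limit preceding \eqref{schur}, choose the $n=q-l$ indices at which $x$ or $y$ vanishes. It shows that $\det\widetilde M^{-\mu}$ is the Laplace transform of $R_\mu(dx')R_\mu(dy')\eta_{x',y'}(dh)$, where the two Riesz measures now belong to the faces of $\Pi_q$ generated by $x$ and $y$. Since $p-n=l+1/2$, formula \eqref{schur} and our result in rank $l$ apply. They show that this measure has a continuous positive density wherever $\xi>0$ and the Schur complement of $\xi$ is a regular triple. By the weak continuity of $\eta$, all such points over $(x,y)$ lie in $\mathrm{supp}\,\eta_{x,y}$. They are dense in $S(x,y)$. Indeed, for $v^Tv<I$ the underlying Gram matrix of size $2l+n$ is positive definite, so only the simplicity of the roots has to be checked. This is a Zariski open condition, and it holds for suitable diagonal $h$.
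\end{proof}

\begin{remark}
The function $\det M^{-1/2}$ is the Laplace transform of a positive measure. So Theorem \ref{isolated} and the group cases show that all $p\in q+\frac12\b N_0$ are admissible in rank $q$.

The products $\prod(a_m-a_n)^{s_ms_n/2}$ in Lemma \ref{nonzero} are known as the level one conformal blocks of $SU(2)$, or Haldane--Shastry wave functions \cite{CS}. The positivity of $T$ is a form of their reflection positivity.
\end{remark}

\begin{remark}
We do not claim that the bound on $q$ in Theorem \ref{gap} is optimal. Our results do not decide the remaining values of $p$ in $]q+1,2q-1[$, and they do not treat complex or quaternionic matrices. Finally, Theorem \ref{gap} concerns the cone. It does not exclude a positive product formula for the $O(q)$-averages of the $\phi_s$ on the Weyl chamber of type $B_q$.
\end{remark}

\begin{thebibliography}{KMS}
\bibitem[A]{A} V.I. Arnold, On matrices depending on parameters. Russian Math. Surveys 26 (1971), 29--43.
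\bibitem[BH]{BH} W.R. Bloom, H. Heyer, Harmonic Analysis of Probability Measures on Hypergroups. De Gruyter, 1995.
\bibitem[C]{C} C. Chevalley, The Algebraic Theory of Spinors. Columbia University Press, 1954.
\bibitem[CS]{CS} J.I. Cirac, G. Sierra, Infinite matrix product states, conformal field theory, and the Haldane--Shastry model. Phys. Rev. B 81 (2010), 104431.
\bibitem[DD]{DD} L. Deleaval, N. Demni, A probabilistic proof of product formulas for spherical Bessel functions and their matrix analogues. arXiv:1202.5165.
\bibitem[FK]{FK} J. Faraut, A. Kor\'anyi, Analysis on Symmetric Cones. Clarendon Press, 1994.
\bibitem[GLR]{GLR} I. Gohberg, P. Lancaster, L. Rodman, Indefinite Linear Algebra and Applications. Birkh\"auser, 2005.
\bibitem[H]{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I. Second edition, Springer, 1990.
\bibitem[K]{K} J.F.C. Kingman, Random walks with spherical symmetry. Acta Math. 109 (1963), 11--53.
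\bibitem[KMS]{KMS} K. Kozhasov, M. Micha\l ek, B. Sturmfels, Positivity certificates via integral representations. arXiv:1908.04191.
\bibitem[R]{R} M. R\"osler, Bessel convolutions on matrix cones. Compos. Math. 143 (2007), 749--779.
\bibitem[RV]{RV} M. R\"osler, M. Voit, Beta distributions and Sonine integrals for Bessel functions on symmetric cones. arXiv:1801.07304.
\bibitem[SS]{SS} A.D. Scott, A.D. Sokal, Complete monotonicity for inverse powers of some combinatorially defined polynomials. Acta Math. 213 (2014), 323--392.
\bibitem[V]{V} M. Voit, Bessel convolutions on matrix cones: Algebraic properties and random walks. arXiv:math/0603017.
\bibitem[W]{W} D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.
\end{thebibliography}

\end{document}
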